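\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\R}{\mathbb{R}}

\title{A Monotone Blackbox Whose Small Faithful\\ Decision Trees Are All Non-Monotone}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A decision tree extracted from a blackbox model is read as evidence about the model. If a high-fidelity tree shows the prediction falling as a feature rises, the model is presumed to do the same. We prove that this inference can fail for every small tree at once, even when the features are independent. For every large $s$ we construct a monotone binary classifier on $\R^d$, with $d<s$, that has two properties under the standard Gaussian distribution. Some axis-aligned tree with at most $s$ leaves has fidelity $1-o(1)$. Every monotone tree with at most $\exp(\exp((\log s)^c))$ leaves has fidelity at most $\frac12+o(1)$. Here $c>0$ is an absolute constant, and the statement is false for $c=1$. In any tree below this size with fidelity $1-o(1)$, one must ignore leaves covering almost half the population to remove the spurious effects. For uniformly random bits, we construct a monotone function that a tree of depth $D$ approximates with error $o(1)$, but that monotone DNFs cannot predict with any constant advantage using $\exp(D^{c\log D/\log\log D})$ terms. Thus negations help DNF approximators by more than any quasi-polynomial amount, even at constant error.
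\end{abstract}

\section{Introduction}

Model extraction explains a complex classifier by fitting a small decision tree to its predictions~\cite{craven,breiman,bastani}. Bastani, Kim and Bastani~\cite{bastani} sample the inputs from a mixture of axis-aligned Gaussians, and prove that their estimated tree converges to the exact greedy tree. Their reason for wanting the tree is a premise: a good approximation reflects the computation of the blackbox, so that defects seen in the tree are defects of the model. Their findings on diabetes risk have this form. Comparing leaves reveals that certain diagnoses lower the predicted risk, and that risk is not monotone in age.

We study this premise for effects of that kind. Suppose the blackbox is in fact monotone, and some small tree approximates it well. One particular tree may of course show a spurious reversal. But is there always another tree, of comparable size and fidelity, that shows none? If so, spurious reversals would be a fault of the extraction algorithm, and a better algorithm or more queries could remove them.

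There are good reasons to expect a positive answer when the features are independent. No feature can act as a proxy for another. Averaging a monotone function over some of its features keeps it monotone. For exact representations the answer is positive, since negated conditions never shorten a DNF for a monotone function~\cite{quine}.

We show that the answer is negative, by almost the largest possible margin in fidelity.
\begin{itemize}
\item \textbf{Gaussian inputs} (Theorem~\ref{thm:gauss}). Under a single standard Gaussian, there is a monotone blackbox for which a tree with $s$ leaves has fidelity $1-o(1)$, while monotone trees need more than $\exp(\exp((\log s)^c))$ leaves to beat a coin flip by a constant. Since $2^s$ leaves always suffice (Proposition~\ref{prop:upper}), only the constant $c>0$ can be improved.
\item \textbf{Spurious effects are widespread} (Corollary~\ref{cor:leaves}). For this blackbox, a faithful tree below that size cannot confine its reversals to leaves of small total probability. Almost half the population must be set aside.
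\item \textbf{Uniform bits} (Theorem~\ref{thm:bits}). The phenomenon does not depend on rare thresholds or unbalanced trees. On the uniform cube, making an approximating tree of depth $D$ monotone can require depth $D^{\Omega(\log D/\log\log D)}$, even if we settle for fidelity $51\%$.
\end{itemize}
These are worst-case results about explicit high-dimensional blackboxes. They concern which trees exist, so they apply to all extraction algorithms, with any number of queries.

\paragraph{Related work.}
Monotone classification trees have a long history~\cite{bendavid,potharst}. Guarantees for learning monotone targets by trees~\cite{os,blt} do not require the learned tree to be monotone. Local correction can make a hypothesis monotone~\cite{lrv}, but it does not return a small tree. Exact conversion of ensembles into trees is studied in~\cite{vidal}, and the reliability of surrogate explanations is questioned on general grounds in~\cite{rudin}.

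The closest earlier result is due to Blais, H{\aa}stad, Servedio and Tan~\cite{bhst}. They showed that, under the uniform distribution, DNFs with negations can approximate a monotone function better than monotone DNFs can. Their gaps are polynomial in size and a constant factor in width, at small error. Theorem~\ref{thm:bits} gives a gap that is super-quasi-polynomial in size and superpolynomial in width. It compares error $o(1)$ with error $\frac12-o(1)$, and its non-monotone approximator is a decision tree. Negations are known to help constant-depth circuits in the worst case~\cite{ag}, and on average over a specially designed distribution~\cite{cos}.

In the other direction, Liu and Meng~\cite{liumeng} recently proved Friedgut's conjecture (see also Filmus and Minzer~\cite{fm}). They show that a monotone function of total influence $K$ is $\epsilon$-close to a monotone DNF of width $\exp(O((K+1)^2/\epsilon^2))$. Their proof turns an adaptive, non-monotone approximator into a monotone one. Theorem~\ref{thm:bits} shows that such a conversion cannot in general lose only a polynomial in width.

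We borrow several standard tools. These are Talagrand's DNF with overlapping terms~\cite{talagrand}, built here from the polynomial designs of~\cite{nw}; amplification by a monotone outer function~\cite{odonnell}; the Stein--Chen equation~\cite{chen}; and the trick of making a Lipschitz function monotone by adding a linear term. The new ingredients are the block of Section~\ref{sec:construction} and the coupling of Section~\ref{sec:mainlemma}.

\section{Problem Formulation}

A \emph{blackbox} is a function $f:\R^d\to\{0,1\}$ or $f:\{0,1\}^d\to\{0,1\}$. It is \emph{monotone} if $f(x)\le f(x')$ whenever $x\le x'$ coordinatewise. A \emph{decision tree} has tests of the form $x_j\le t$ at its internal nodes and labels in $\{0,1\}$ at its leaves. We call a tree monotone if the function it computes is monotone. The \emph{fidelity} of a classifier $g$ under a distribution $\mathcal P$ is $\Pr_{x\sim\mathcal P}[g(x)=f(x)]$, and its \emph{error} is one minus its fidelity.

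A \emph{box} is a product of intervals, possibly unbounded. Each leaf of a tree is a box, as is each rule of a decision set. Our lower bounds hold for the following class, which contains every monotone tree with at most $S$ leaves.

\begin{definition}
A \emph{monotone explanation of size $S$} is a monotone classifier $g$ such that $g^{-1}(1)$ is a union of at most $S$ boxes.
\end{definition}

On $\{0,1\}^d$, such a $g$ is a \emph{monotone DNF} with at most $S$ terms, that is, an OR of at most $S$ ANDs of unnegated bits. Indeed, monotonicity lets us delete every condition $x_j=0$ from every box.

A reader detects a non-monotone effect by comparing leaves.

\begin{definition}
A leaf labeled $1$ and a leaf labeled $0$ \emph{conflict} if there are points $x$ in the first and $x'$ in the second with $x\le x'$.
\end{definition}

We write $\log$ for the base-two logarithm. The parameter $r$ below is always sufficiently large, and all implicit constants are absolute.

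\section{Construction of the Blackbox}
\label{sec:construction}

We work with independent bits, some of them biased, and obtain these from Gaussian features by thresholding. We first build a \emph{block} $h$ that has a small tree and is nearly monotone. The blackbox combines many copies of it.

\paragraph{Parameters.}
Let $r$ be a power of two, let $q=r^4$, and let $n$ be a power of two with $q\le n\le q^r/2$. Set
\[
p=\frac{n}{q^r},\qquad m=qn,\qquad L=\frac{n}{8r},\qquad \Theta=n^4.
\]
We will use $p\le\frac12$, $m\le n^2$, $\log n\le4r\log r$ and $pm^r=n^{r+1}$.

\paragraph{Designs.}
Let $B$ be a power of two, and let $1\le H\le w\le B$. Fix distinct $t_1,\dots,t_w\in\mathbb F_B$. The design $\mathcal D(B,H,w)$ consists of the $B^H$ sets
\[
\{(j,Q(t_j)):j\in[w]\}\subseteq[w]\times\mathbb F_B,
\]
one for each polynomial $Q$ over $\mathbb F_B$ of degree less than $H$.

\paragraph{Tags.}
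A block has $r$ \emph{rows} of fair bits, denoted collectively by $z$. Each row is indexed by the ground set of its own copy of
\[
\mathcal D(n^6,\;n,\;w_0),\qquad w_0=6n\log n-\log m.
\]
The sets of these $r$ designs are called \emph{tags}. A tag is \emph{present} if all its bits are $0$, and $a(z)$ is the set of present tags. The expected number of present tags in a row is $n^{6n}2^{-w_0}=m$. Raising bits can only remove tags.

\paragraph{Cells and faults.}
There are $n$ \emph{sectors}. In sector $\ell\in[n]$, a tag is assigned to one of $q$ \emph{buckets}, given by the first $\log q$ bits of the $\ell$th coefficient of its polynomial. For a uniformly random tag of a row, the $n$ buckets are independent and uniform.

A \emph{cell} is a pair $\kappa=(\ell,u)$ with $\ell\in[n]$ and $u\in[q]^r$. It \emph{contains} a tag of row $i$ if the bucket of that tag in sector $\ell$ is $u_i$. Two facts follow.
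\begin{itemize}
\item Each tag lies in exactly $nq^{r-1}$ cells.
\item Any $r$ tags, one from each row, lie together in exactly one cell of each sector.
\end{itemize}
For a set $a$ of tags, let $a|\kappa$ be the set of its members that lie in $\kappa$.

For each cell $\kappa$ and each set $I$ of tags, the block has a \emph{fault bit} $y[\kappa,I]$, equal to $0$ with probability $p$. We call the value $0$ a \emph{fault}. The \emph{penalty} of a tag set $a$ is
\begin{equation}
\label{eq:penalty}
R(a,y)=L|a|+\sum_{\kappa}\I\big[y[\kappa,a|\kappa]=0\big].
\end{equation}
Thus each cell consults one fault bit, and its contents decide which one. The expected number of faults consulted in a sector is $pq^r=n$.

\paragraph{The block.}
A further $\log(2\Theta)$ fair bits, read as a binary number and reduced by $\Theta$, give a uniform threshold $U\in\{-\Theta,\dots,\Theta-1\}$. For $x=(z,y,U)$ define
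\[
h(x)=1\iff\text{every row has at most $2m$ present tags, and }R(a(z),y)\le U.
\]
Let $\mu_0$ be the product distribution of $x$, and let $\rho=\Pr_{\mu_0}[h=1]$. Lemma~\ref{lem:moments} shows that $\frac14\le\rho\le\frac12$.

The function $h$ need not be monotone, because removing a tag makes some cells consult fresh fault bits. However, the saving $L$ almost always outweighs this fluctuation. So $h$ will be very close to the monotone function
\[
h^-(x)=\min_{x'\ge x}h(x').
\]

\paragraph{The tree and the blackbox.}
Set
\[
H=n^{11},\qquad B=H^4,\qquad w=\left\lfloor\frac{H\log B}{\log(1/\rho)}\right\rfloor.
\]
Then $H\le w\le H\log B\le B$ and $1\le B^H\rho^w\le4$. Let $\mathcal T$ be any subfamily of $\mathcal D(B,H,w)$ with $\lfloor\rho^{-w}\ln2\rfloor$ members. Take independent blocks $x_i$, one for each $i\in[w]\times\mathbb F_B$, and let $\mu$ be their joint distribution. Define
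\[
T(x)=\bigvee_{\sigma\in\mathcal T}\ \bigwedge_{i\in\sigma}h(x_i),
\qquad
f(x)=\bigvee_{\sigma\in\mathcal T}\ \bigwedge_{i\in\sigma}h^-(x_i).
\]
The blackbox $f$ is monotone.

\paragraph{Theoretical guarantees.}
Proofs are in Appendix~\ref{sec:proofs}.

\begin{theorem}
\label{thm:main}
There is an absolute constant $C$ such that the following hold for all sufficiently large $r$ and all $n$ as above.
\begin{enumerate}
\item[(a)] $\Pr_\mu[T\ne f]\le e^{-r^2/1000}$.
\item[(b)] $T$ is computed by a tree with at most $2^{n^C}$ leaves. If $p=\frac12$, this tree has depth at most $n^C$.
\item[(c)] Every monotone DNF $g$ with at most $\exp(n^{r/2})$ terms has $\Pr_\mu[g\ne f]\ge\frac12-C/n$.
\end{enumerate}
\end{theorem}

The smallest and largest choices of $n$ give our two separations.

\begin{theorem}[Gaussian inputs]
\label{thm:gauss}
There is $c>0$ such that for every sufficiently large $s$, there are $d<s$ and a monotone $f:\R^d\to\{0,1\}$ with the following properties under $\mathcal N(0,I_d)$.
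\begin{enumerate}
\item Some decision tree with at most $s$ leaves has error at most $\exp(-(\log s)^c)$.
\item Every monotone explanation of size at most $\exp(\exp((\log s)^c))$ has error at least $\frac12-(\log s)^{-c}$.
\end{enumerate}
\end{theorem}

\begin{theorem}[Uniform bits]
\label{thm:bits}
There is $c>0$ such that for every sufficiently large $D$, there are $d<2^D$ and a monotone $f:\{0,1\}^d\to\{0,1\}$ with the following properties under the uniform distribution.
\begin{enumerate}
\item Some decision tree of depth at most $D$ has error at most $\exp(-c(\log D/\log\log D)^2)$.
\item Every monotone DNF with at most $\exp(D^{c\log D/\log\log D})$ terms has error at least $\frac12-D^{-c}$.
\end{enumerate}
\end{theorem}

A monotone DNF of width $v$ has at most $(d+1)^v\le2^{Dv}$ distinct terms, and a tree of depth $v$ has at most $2^v$ leaves. So Theorem~\ref{thm:bits} also gives the lower bound $D^{\Omega(\log D/\log\log D)}$ on the width of monotone DNFs, and on the depth of monotone trees, that achieve any constant advantage.

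\section{Discussion}

\paragraph{Ignoring small leaves does not help.}
One might hope that a faithful tree fails to be monotone only in a few leaves that a careful reader would disregard.

\begin{corollary}
\label{cor:leaves}
Let $f$ be the blackbox of Theorem~\ref{thm:gauss}. Consider any tree, monotone or not, with error $\epsilon$ and at most $\exp(\exp((\log s)^c))$ leaves. Every set of leaves whose removal leaves no conflicting pair has probability at least $\frac12-\epsilon-(\log s)^{-c}$.
\end{corollary}

\begin{proof}
Let $g(x)=1$ if and only if $x$ lies above some point of a retained leaf labeled $1$. The upward closure of a box is a box, so $g$ is a monotone explanation whose size is at most the number of leaves. Since no retained leaves conflict, $g$ agrees with the tree on all retained leaves. Its error is therefore at most $\epsilon$ plus the probability removed. Apply Theorem~\ref{thm:gauss}.
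\end{proof}

The constant $\frac12$ is optimal, because removing all leaves with the less likely label eliminates every conflict. The corollary concerns leaves, which are what a reader sees. A faithful tree can always be made monotone by changing it on a set of \emph{points} of probability $\epsilon$, but the result need not have a small tree.

\paragraph{How large can the gap be?}
Theorem~\ref{thm:gauss} is false for $c=1$, by the following simple observation.

\begin{proposition}
\label{prop:upper}
If a monotone $f$ has a tree with $s$ leaves and error $\epsilon$ under $\mathcal N(0,I_d)$, then it has a monotone tree with at most $2^{s-1}$ leaves and error at most $\epsilon$.
\end{proposition}

\begin{proof}
The tests of the tree cut $\R^d$ into a grid of at most $2^{s-1}$ boxes. Label a grid box $1$ if and only if the conditional mean of $f$ on it is at least $\frac12$. This is the best classifier that is constant on grid boxes, so its error is at most $\epsilon$. The features are independent and $f$ is monotone, so the conditional mean is nondecreasing along every axis of the grid. Hence the classifier is monotone.
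\end{proof}

\paragraph{Scope.}
Our blackboxes are designed for the proof, and we have not optimized $c$, which is small. The results do not say that the effects reported in~\cite{bastani} are spurious. They say that high fidelity, small size and independent features cannot by themselves establish such an effect, even if every small faithful tree shows some reversal. Direct checks against the blackbox, which~\cite{bastani} also perform, remain valid.

\section{Conclusion}

A monotone model can have a small and nearly perfect tree explanation, while all monotone explanations of remotely comparable size are no better than guessing. Two quantitative questions remain. We do not know whether the gap for Gaussian inputs can be as large as $\exp(s^{\Omega(1)})$. We also do not know whether the quasi-polynomial gap in depth for uniform bits is the largest possible at constant error.

\appendix

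\section{Proofs of Main Results}
\label{sec:proofs}

Throughout, $o(1)$ refers to $r\to\infty$, uniformly in $n$.

\subsection{Proof Overview}

Start from a typical block. Remove one present tag from each row, and then plant a fault in each of the $n$ cells that contained all $r$ removed tags. Removing the tags moves the input upward and lowers the penalty by $Lr=n/8$. Planting raises the penalty by at least $n/2$ on average. So the net effect is to raise the penalty, which can turn $h$ from $1$ to $0$.

The new input is still typical. It carries no record of which tags were removed, so the planted faults look like one extra random fault per sector, among about $n$ natural ones.

A small monotone DNF cannot follow this change. A term that accepts the original input can reject the new one only by containing a planted bit. There are about $m^r$ ways to choose the removed tags, and they lead to disjoint sets of planted bits. A term that guards against many of them is almost never satisfied.

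The following lemma records the outcome. Densities are taken with respect to $\mu_0$.

\begin{lemma}[Main lemma]
\label{lem:main}
There are probability densities $\alpha$ and $\beta$, supported on $h^{-1}(1)$ and $h^{-1}(0)$ respectively, with $\E_{\mu_0}[\alpha^2]\le n^9$ and $\E_{\mu_0}[\beta^2]\le n^9$, such that every monotone DNF $g$ on one block with at most $\exp(n^{r/2})$ terms satisfies
\[
\E_{\mu_0}[\alpha g]\le\E_{\mu_0}[\beta g]+1/n.
\]
\end{lemma}

On its own, this forces only inverse-polynomial error on one block. The outer DNF amplifies the error to almost $\frac12$.

\subsection{Proof of Main Theorem}

Parts (a) and (b) of Theorem~\ref{thm:main} are Lemmas~\ref{lem:close} and~\ref{lem:size}. We prove (c). Let $g$ be a monotone DNF with at most $\exp(n^{r/2})$ terms.

Call $\sigma\in\mathcal T$ \emph{satisfied} if $h(x_i)=1$ for all $i\in\sigma$. Let $X$ be the number of satisfied sets, so that $T=\I[X\ge1]$ and
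\[
\lambda:=\E_\mu[X]=|\mathcal T|\rho^w=\ln2-O(2^{-w}).
\]
Let $X_\sigma$ count the satisfied sets disjoint from $\sigma$. By Lemma~\ref{lem:design}, for every $\sigma\in\mathcal T$,
\begin{equation}
\label{eq:outeroverlap}
\sum_{\tau\in\mathcal T\setminus\{\sigma\}:\ \tau\cap\sigma\ne\emptyset}\rho^{w-|\sigma\cap\tau|}
\le4\big((1+4/B)^w-1\big)\le\frac{32w}{B}\le n^{-11}.
\end{equation}
Hence, whatever the values of the blocks in $\sigma$, if the other blocks are drawn independently from $\mu_0$, then with probability at least $1-n^{-11}$ no other set meeting $\sigma$ is satisfied.

\paragraph{Three distributions.}
Choose $\sigma\in\mathcal T$ uniformly. Draw the blocks in $\sigma$ from $\mu_0$ conditioned on $h=1$, and the other blocks from $\mu_0$, all independently. Call the joint law of $(\sigma,x)$ $\nu$. Under $\nu$, the density of $x$ with respect to $\mu$ is $X/\lambda$. Define $\nu_\alpha$ and $\nu_\beta$ in the same way, except that one uniformly chosen block $i\in\sigma$ is drawn from $\alpha$ or $\beta$, respectively.

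\paragraph{$\nu_\alpha$ is close to $\nu$.}
The density of $\nu_\alpha$ with respect to $\nu$ is $w^{-1}\sum_{i\in\sigma}\rho\,\alpha(x_i)$. Under $\nu$ and given $\sigma$, the summands are independent, with mean $1$ and second moment at most $n^9$. So
\begin{equation}
\label{eq:alphaclose}
\|\nu_\alpha-\nu\|_1\le\sqrt{n^9/w}\le1/n.
\end{equation}

\paragraph{The law of $x$ under $\nu_\beta$ is close to $\mu$.}
Its density $F$ with respect to $\mu$ is the average over $(\sigma,i)$ of
\[
F_{\sigma,i}(x)=\beta(x_i)\prod_{j\in\sigma\setminus\{i\}}\frac{h(x_j)}{\rho}.
\]
We bound $\E_\mu[F_{\sigma,i}F_{\tau,j}]$ block by block, using $\beta h=0$.
\begin{itemize}
\item If $\sigma\cap\tau=\emptyset$, it equals $1$.
\item If $\sigma=\tau$, it is $0$ for $i\ne j$, and at most $n^9\rho^{-w}$ for $i=j$.
\item Otherwise it is at most $n^9\rho^{-|\sigma\cap\tau|}$. Indeed, a shared block contributes $1/\rho$ or $0$, except that a block $i=j$ contributes $\E[\beta^2]$.
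\end{itemize}
Averaging and using \eqref{eq:outeroverlap},
\[
\E_\mu[F^2]\le1+\frac{n^9}{\lambda w}+\frac{n^9\cdot n^{-11}}{\lambda}=1+O(n^{-2}).
\]
Therefore
\begin{equation}
\label{eq:betaclose}
\E_\mu|F-1|=O(1/n).
\end{equation}

\paragraph{Comparing $g$ on the two sides.}
Let $\psi:\{0,1,2,\dots\}\to[0,2]$. We read $X\psi(X-1)$ as $0$ when $X=0$. Then
\begin{align*}
\lambda^{-1}\E_\mu[gX\psi(X-1)]
&=\E_\nu[g\,\psi(X-1)]\\
&=\E_\nu[g\,\psi(X_\sigma)]+O(1/n)&&\text{by \eqref{eq:outeroverlap}}\\
&=\E_{\nu_\alpha}[g\,\psi(X_\sigma)]+O(1/n)&&\text{by \eqref{eq:alphaclose}}\\
&\le\E_{\nu_\beta}[g\,\psi(X_\sigma)]+O(1/n)&&\text{by Lemma~\ref{lem:main}}\\
&=\E_{\nu_\beta}[g\,\psi(X)]+O(1/n)&&\text{by \eqref{eq:outeroverlap}}\\
&=\E_\mu[g\,\psi(X)]+O(1/n)&&\text{by \eqref{eq:betaclose}.}
\end{align*}
For the inequality, condition on $\sigma$, $i$ and all blocks other than $x_i$. These have the same law under $\nu_\alpha$ and $\nu_\beta$. The conditioning fixes $\psi(X_\sigma)\ge0$, and turns $g$ into a monotone DNF on one block with no more terms than before. When $g\equiv1$, this step is an equality.

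Now take the solution of the Stein--Chen equation,
\[
\psi(j)=\sum_{k\ge0}\frac{\lambda^k\,j!}{(j+1+k)!}.
\]
It satisfies $0\le\psi(j)\le\psi(0)=(e^\lambda-1)/\lambda\le2$, and $j\psi(j-1)-\lambda\psi(j)=1$ for $j\ge1$. Hence
\[
X\psi(X-1)-\lambda\psi(X)=\I[X\ge1]-(e^\lambda-1)\I[X=0]=2T-1+O(2^{-w}).
\]
The comparison above gives $\E_\mu[g(2T-1)]\le O(1/n)$. The case $g\equiv1$ gives $|\E_\mu[2T-1]|=O(1/n)$. So
\[
\Pr_\mu[g\ne T]=\E_\mu[T]-\E_\mu[g(2T-1)]\ge\tfrac12-O(1/n).
\]
Finally, $\Pr_\mu[T\ne f]\le e^{-r^2/1000}\le1/n$ by (a). This proves (c).\qed

\paragraph{Proof of Theorem~\ref{thm:gauss}.}
Let $r$ be the largest power of two with $r^{4C}\le\log s$, and let $n=r^4$. The tree for $T$ then has at most $s$ leaves. Discard the bits that it never reads, on which $f$ does not depend either. This leaves $d<s$ bits. The lower bound (c) persists, since a DNF on the remaining bits is also a DNF on all of them.

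Realize bit $j$ as $\I[\xi_j>t_j]$, where $\xi\sim\mathcal N(0,I_d)$ and $t_j$ is chosen to give the required bias. Then $f$ becomes a monotone function of $\xi$, and $T$ becomes an axis-aligned tree of the same size.

Let $g$ be a monotone explanation of size $S$ on $\R^d$. It may use arbitrary thresholds. To sample $\xi$, first draw $\xi_j^0$ from the Gaussian conditioned to be at most $t_j$, and $\xi_j^1$ from the Gaussian conditioned to exceed $t_j$, independently for all $j$. Then draw the bits $x\sim\mu$ and put $\xi_j=\xi_j^{x_j}$. For fixed $(\xi^0,\xi^1)$, the function $g$ is monotone in $x$, and each box becomes a subcube or is empty. So $g$ is a monotone DNF in $x$ with at most $S$ terms. If $S\le\exp(r^{2r})$, then (c) applies for every $(\xi^0,\xi^1)$, and the error of $g$ is at least $\frac12-Cr^{-4}$.

Take $c=1/(5C)$. Then $r\ge(\log s)^c$ for large $s$, and all the stated bounds follow.\qed

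\paragraph{Proof of Theorem~\ref{thm:bits}.}
Take $n=r^{4r}/2$, so that $p=\frac12$ and $\mu$ is uniform. Let $r$ be the largest power of two with $n^C\le D$. Doubling $r$ replaces $n$ by at most $n^3$, so $n\ge D^{1/(3C)}$ and $r=\Theta(\log D/\log\log D)$. Discard the unread bits, which leaves $d<2^D$, and apply Theorem~\ref{thm:main}.\qed

\subsection{Proof of Main Lemma}
\label{sec:mainlemma}

\paragraph{The coupling.}
Draw $(z',y,U)\sim\mu_0$. Independently, draw a set $W$ consisting of one uniformly random tag from each row, whether present or not. Obtain $z$ from $z'$ by setting all bits of the tags in $W$ to $0$. Write $a=a(z)$ and $b=a(z')$.

For each sector $\ell$, let $\kappa_\ell$ be the cell that contains all of $W$. Obtain $y'$ from $y$ by setting the $n$ \emph{planted} bits $y[\kappa_\ell,b|\kappa_\ell]$ to $0$. Put
\[
x=(z,y,U),\qquad x'=(z',y',U).
\]
Then $x'\ge x$ in every coordinate except possibly the planted bits.

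\paragraph{Step 1: both inputs are typical.}
A row has $m2^{w_0}$ tags, and zeroing the bits of a tag is the same as conditioning on its presence. So the joint law of $(x,W)$ is
\begin{equation}
\label{eq:joint}
\Pr[x,W]=\mu_0(x)\,m^{-r}\,\I[W\subseteq a(z)].
\end{equation}
Hence $x$ has density $\varphi=\prod_{i=1}^r(m_i/m)$, where $m_i$ is the number of present tags in row $i$. By Lemma~\ref{lem:moments},
\[
\E_{\mu_0}[\varphi^2]\le(1+2/m)^r\le2.
\]
In particular, by Cauchy--Schwarz, an event of $\mu_0$-probability $\delta$ has probability at most $\sqrt{2\delta}$ for $x$.

Next consider $x'$. The cells $\kappa_1,\dots,\kappa_n$ are independent, uniform in their sectors, and independent of $(z',y,U)$. Fix $z'$. In each sector, we have set to $0$ a uniformly chosen one of the $q^r$ bits that the sector consults. So $x'$ has density $\varphi'=\prod_{\ell=1}^n(N_\ell/n)$, where $N_\ell$ is the number of faults consulted in sector $\ell$. Under $\mu_0$ and given $z'$, the $N_\ell$ are independent binomials with mean $n$. Therefore
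\[
\E_{\mu_0}[\varphi'^2]\le(1+1/n)^n\le e.
\]

\paragraph{Step 2: the penalty rises.}
Let $\mathcal G$ be the event that all of the following hold:
\begin{enumerate}
\item[(i)] $a$ is the disjoint union of $b$ and $W$;
\item[(ii)] every row has at most $2m$ tags of $a$, and $R(a,y)<\Theta$;
\item[(iii)] $R(b,y')>R(a,y)$.
\end{enumerate}
Condition (i) fails only if a tag of $W$ is already in $b$, or if another tag that shares a bit with it is in $a$. By \eqref{eq:rowoverlap}, this has probability at most $r(2^{-w_0}+n^{-2})=o(1)$. Condition (ii) fails with probability $o(1)$, by Lemma~\ref{lem:moments} and Step~1.

For (iii), fix $z'$ and $W$ satisfying (i). A cell that contains no tag of $W$ consults the same unplanted bit in both inputs. So $R(b,y')-R(a,y)=Z-n/8$, where
\[
Z=\sum_{\kappa:\ W|\kappa\ne\emptyset}\Big(\I\big[y'[\kappa,b|\kappa]=0\big]-\I\big[y[\kappa,a|\kappa]=0\big]\Big).
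\]
The summands are independent, and there are at most $rnq^{r-1}$ of them. Each has variance at most $2p$. The $n$ cells $\kappa_\ell$ have mean $1-p$, and the others have mean $0$. Thus $\E[Z]\ge n/2$ and $\operatorname{Var}(Z)\le2rn^2/q$. By Chebyshev's inequality, $\Pr[Z\le n/8]=O(r/q)=o(1)$. Altogether, $\Pr[\mathcal G]\ge\frac12$.

Let $\mathcal E$ be the event that $\mathcal G$ holds and $U=R(a,y)$. The threshold $U$ is independent of everything that determines $\mathcal G$ and $R(a,y)$, so
\[
\Pr[\mathcal E]=\frac{\Pr[\mathcal G]}{2\Theta}\ge\frac1{4n^4}.
\]
On $\mathcal E$ we have $h(x)=1$ and $h(x')=0$. Let $\alpha$ and $\beta$ be the densities of $x$ and $x'$ conditioned on $\mathcal E$. They have the required supports. Also $\alpha\le4n^4\varphi$ and $\beta\le4n^4\varphi'$, so both second moments are at most $16en^8\le n^9$.

\paragraph{Step 3: a small DNF misses the planted bits.}
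Put $t=n^{(r+1)/2}$, so that $g$ has at most $e^{t/2}$ terms. Call a term \emph{long} if it contains more than $t/p$ fault bits. Under $\mu_0$, a long term is satisfied with probability at most $(1-p)^{t/p}\le e^{-t}$. By a union bound and Step~1, $x$ satisfies some long term with probability at most $\sqrt2\,e^{-t/4}\le3/t$.

Now fix an $x$ with $g(x)=1$ that satisfies no long term, and let $A(x)$ be the first term that it satisfies. If $g(x')=0$, then $A(x)$ contains a planted bit.

The key point is that, given $x$ and (i), any one planted bit determines $W$. Indeed, suppose $y[\kappa,I]$ is planted. Then $\kappa$ contains all of $W$, and $I=(a\setminus W)|\kappa$. So
\[
W=(a|\kappa)\setminus I.
\]
Hence at most $t/p$ choices of $W$ can plant a bit of $A(x)$ while satisfying (i). By \eqref{eq:joint}, each has joint probability $\mu_0(x)m^{-r}$ with $x$. Summing over $x$ and using $pm^r=t^2$,
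\[
\Pr[\mathcal E,\ g(x)=1,\ g(x')=0]\le\frac3t+\frac{t}{pm^r}=\frac4t.
\]
Dividing by $\Pr[\mathcal E]$ gives $\E_{\mu_0}[\alpha g]-\E_{\mu_0}[\beta g]\le16n^4/t\le1/n$.\qed

\section{Proof of Technical Lemmas}

\subsection{Overlaps and Moments}

\begin{lemma}
\label{lem:design}
For any design $\mathcal D=\mathcal D(B,H,w)$, any $\sigma\in\mathcal D$ and any $0<\gamma\le1$,
\[
\sum_{\tau\in\mathcal D\setminus\{\sigma\}:\ \tau\cap\sigma\ne\emptyset}\gamma^{w-|\sigma\cap\tau|}
\le B^H\gamma^w\left(\Big(1+\frac1{\gamma B}\Big)^w-1\right).
\]
\end{lemma}

\begin{proof}
Group the sets $\tau$ by $J=\sigma\cap\tau$. Distinct polynomials agree at fewer than $H$ points, so $|J|<H$. By interpolation, exactly $B^{H-|J|}$ members of $\mathcal D$ contain such a $J$. The sum is therefore at most $\sum_{j\ge1}\binom wjB^{H-j}\gamma^{w-j}$, which is the right-hand side.
\end{proof}

Apply this to one row, with $\gamma=\frac12$. Given that a tag $\sigma$ is present, the expected number of other present tags that share a bit with $\sigma$ is at most
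\begin{equation}
\label{eq:rowoverlap}
m\big((1+2n^{-6})^{w_0}-1\big)\le4mw_0n^{-6}\le n^{-2}.
\end{equation}

\begin{lemma}
\label{lem:moments}
Under $\mu_0$, the row counts $m_1,\dots,m_r$ are independent, with mean $m$ and variance at most $2m$. With probability $1-o(1)$, all of them are at most $2m$ and $R(a(z),y)<\Theta$. Moreover, $\frac14\le\rho\le\frac12$.
\end{lemma}

\begin{proof}
Given that a tag of row $i$ is present, the expected value of $m_i$ is at most $1+m+n^{-2}$, by \eqref{eq:rowoverlap}. So $\E[m_i^2]\le m(m+2)$. By Chebyshev's inequality, some row exceeds $2m$ with probability at most $2r/m=o(1)$.

The mean penalty is $Lrm+n^2\le n^3$, so $\Pr[R\ge\Theta]\le1/n$. Since $R\ge0$, we have $\rho\le\Pr[U\ge0]=\frac12$. Finally,
\[
\Pr[R\le U]\ge\frac{\Theta-\E[R]}{2\Theta}=\frac12-o(1),
\]
so $\rho\ge\frac12-o(1)$.
\end{proof}

\subsection{Fidelity and Size of the Tree}

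\begin{lemma}
\label{lem:close}
$\Pr_\mu[T\ne f]\le e^{-r^2/1000}$.
\end{lemma}

\begin{proof}
Suppose $h(x)\ne h^-(x)$ for a block $x=(z,y,U)$. Then $h(x)=1$, and $h(x')=0$ for some $x'=(z',y',U')\ge x$. Write $a=a(z)$ and $b=a(z')\subseteq a$. Each row has at most $2m$ tags of $a$, and hence of $b$. So
\[
R(b,y)\ge R(b,y')>U'\ge U\ge R(a,y).
\]
Thus $|a|\le2mr$, and $R(a\setminus V,y)>R(a,y)$ for some nonempty $V\subseteq a$.

Fix $a$ and $V$, and let $v=|V|$. By \eqref{eq:penalty}, $R(a\setminus V,y)-R(a,y)$ equals $-Lv$ plus a sum over the cells that contain a tag of $V$. There are at most $vnq^{r-1}$ such cells. Each contributes the difference of two independent fault indicators, and different cells use different bits. So the sum has independent mean-zero terms in $[-1,1]$, with total variance at most $2vn^2/q$. By Bernstein's inequality, it exceeds $Lv$ with probability at most
\[
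\exp\left(-\frac{L^2v^2}{4vn^2/q+2Lv/3}\right)
\le\exp\left(-v\min\Big\{\frac{L^2q}{8n^2},\frac{3L}4\Big\}\right)
=e^{-vr^2/512}.
\]
There are at most $(2mr)^v$ choices of $V$ of size $v$, and $\log(2mr)=O(r\log r)$. Summing over $v\ge1$,
\[
\Pr_{\mu_0}[h\ne h^-]\le4mr\,e^{-r^2/512}.
\]
A union bound over the $wB=n^{O(1)}=e^{O(r\log r)}$ blocks completes the proof.
\end{proof}

\begin{lemma}
\label{lem:size}
$T$ is computed by a tree with $2^{n^{O(1)}}$ leaves. If $p=\frac12$, this tree has depth $n^{O(1)}$.
\end{lemma}

\begin{proof}
To evaluate $h$, first read the $n^{O(1)}$ bits of $z$ and $U$. They determine the present tags, and hence the $nq^r$ fault bits that are consulted. Read these in a fixed order. If $\Theta$ faults are found, stop and output $0$, which is correct since then $R>U$. Given $z$ and $U$, a leaf is determined by the set of faults found, so there are at most $(nq^r+1)^\Theta$ leaves. Since $\log(q^r)\le n$, the tree for $h$ has $2^{n^{O(1)}}$ leaves. If $p=\frac12$, then $nq^r=2n^2$, so its depth is $n^{O(1)}$.

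To evaluate $T$, run this tree on each of the $n^{O(1)}$ blocks in turn. The numbers of leaves multiply and the depths add.
\end{proof}

\end{document}
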